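# ARM-ACQUIRING BANDITS WITH ADVANCE NOTICE

Claude

*Autonomous unpublished manuscript*

We consider the finite-state arm-acquiring bandit with discount factor $\beta$ when new projects are announced $L$ periods before they become available. The notice is shown to add at most $(1-\beta^L)\Phi(0)$ to the maximal expected reward, where $\Phi(0)$ is the reward obtainable without notice from an empty start. The index policy, which ignores the notice, therefore earns at least $1/(2-\beta^L)$ of the optimum. If rewards may be negative, these bounds are best possible for every $\beta$ and $L$. However, for every rational $\beta$ and finite $L\geqslant1$ there is a bandit with rational data, nonnegative rewards and a Bernoulli stream of identical projects for which no exactly optimal policy is computable.

*Key words and phrases.* Multiarmed bandit, allocation index, lookahead, prophet inequality, Hilbert's tenth problem.

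**1. Introduction.** In the multiarmed bandit problem a manager holds a number of projects, each a Markov chain with rewards, and advances one of them in each period while the others wait. Gittins and Jones (1974) showed that the expected discounted reward is maximised by an index rule. Nash (1973) and Whittle (1981) treated the open, or arm-acquiring, case, in which further projects arrive in independent and identically distributed batches. Whittle proved the optimality of an index rule there by finding a product formula for its reward.

In that model a project becomes known at the moment it becomes available. In practice the two moments differ: a compound is ordered before it is delivered, and a crop variety is known before there is enough seed for a trial. Suppose, then, that arrivals are announced $L$ periods ahead. The stream is statistically what it was, and only the manager's information has changed. The information is useful, since one may prefer not to begin an investment which is about to be interrupted. We ask what the notice is worth, and how it should be used.

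The first question has a simple answer. Let $\Phi(0)$ be the maximal expected reward of a manager who starts with no projects and has no notice; it is the value of the stream itself. We show in Section 3 that, whatever the initial stock of projects, notice of $L$ periods is worth at most $(1-\beta^L)\Phi(0)$. In particular, complete foreknowledge of the stream is worth no more than the stream. The constant is sharp for every $\beta$ and $L$ when, as in Whittle's formulation, rewards may have either sign.

One might then hope for a modified index which takes account of the announcements. Sections 4–7 show that nothing of the kind exists in general. For any finite $L\geqslant1$, the choice between two projects can be governed by the sign of an arbitrary integer polynomial in the numbers of other projects held. There is also a fixed finite-state bandit for which no algorithm finds an optimal action from every stock. For $L=1$ this occurs although the manager is told only whether or not one project, of known type, will arrive in the next period.

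These negative results concern exact optimality, and the bandits which exhibit them are large and specially constructed. A policy within any prescribed positive distance of the optimum can be computed for them by truncating the horizon.

Both answers come from Whittle's product formula. It shows that projects are substitutes for one another, which gives the bound. Under notice, one project can act as a clock for the others. The factors in the formula then become commuting matrices, whose powers generate polynomials.

The index theorem has been extended to branching processes of projects by Weiss (1988), and the cost of disregarding arrivals altogether has been studied by Fay and Glazebrook (1992). We know of no treatment of advance notice in this model. For $L=\infty$ our bound is an analogue of the prophet inequality of Krengel and Sucheston (1977). Its proof in that case is akin to that of Samuel-Cahn (1984), and our extremal example adapts the familiar "long shot" (see Hill and Kertz (1981)). In other problems lookahead can be worth far more. Spencer, Sudan and Xu (2014) find an unbounded improvement in admission control of a queue, and the worst-case ratios of Merlis, Baudry and Perchet (2024) for general decision processes deteriorate with the size of the problem.

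On the computational side, Pla et al. (2026) show that, in a decision process with finitely many states, optimal use of one step of transition lookahead takes polynomial time, while that of two steps is NP-hard. Papadimitriou and Tsitsiklis (1999) show that restless bandits are PSPACE-hard. Those problems are nevertheless decidable. Undecidability is known for the stability of certain queueing policies (Gamarnik (2002)), and games without computable winning strategies go back to Rabin (1957). The encoding of Diophantine equations by powers of commuting matrices appears in Bell et al. (2008). Our task is to make such matrices arise from optimal behaviour, among projects which interact only by competing for attention.

**2. Formulation.** A project has a state $x$ in a finite set $X$. The *stock* $n=\{n(x)\}$ lists the number of projects available in each state, and $e(x)$ is the stock consisting of one project in state $x$. In each period the manager may operate one available project. If its state is $u$, the reward is $R(u)$ and the state moves to $u'$ by a fixed Markov law, so that the stock becomes $n^u=n-e(u)+e(u')$. Inactivity is permitted, and is counted as an action $u$ with $R(u)=0$ and $n^u=n$. We have

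$$n_{t+1}=n_t^u+W_{t+1},\tag{1}$$

where the batches $W_1,W_2,\dots$ are independent copies of a random stock $W$. Given the history up to time $t$ and the whole sequence of batches, $u'$ has its prescribed law. The discount factor satisfies $0<\beta<1$, and $K$ is such that $|R(x)|\leqslant K(1-\beta)$.

A manager with *notice* $L$, where $0\leqslant L\leqslant\infty$, knows at time $t$ the history of the process and also the *window* $W_{t+1},\dots,W_{t+L}$. The future transitions of projects are not revealed. Let $\Phi_L(n)$ be the maximal expected discounted reward from stock $n$, the expectation being taken over the initial window as well. We write $\Phi$ for $\Phi_0$. It satisfies

$$\Phi(n)=\max_u\,[R(u)+\beta E\Phi(n^u+W)].\tag{2}$$

Whittle (1981, Lemma 1 and Theorems 2 and 3) proved that

$$\Phi(n)=K-\int_{\Phi(0)}^K\prod_x\left[\frac{\partial\phi(x,m)}{\partial m}\right]^{n(x)}dm.\tag{3}$$

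Here $\phi(x,m)$ is the maximal reward from $e(x)$ when one may retire with reward $m$, and the derivatives lie in $[0,1]$. The reward $\Phi$ is attained by the index policy, which is a fixed order of priority among the states.

For finite $L$, the stock and window together form the state of a discounted Markov decision process with countably many states and finitely many actions. An *optimal action* is one which attains the maximum in its dynamic programming equation, and a policy is optimal exactly when it takes such actions (Blackwell (1965)). By a *computable optimal policy* we mean an algorithm which, given any stock and window, returns an optimal action. For $L=0$ the index policy is one.

**3. The value of notice.** Write $g(w)=\Phi(w)-\Phi(0)$ for the value of a batch $w$ to a manager who has nothing else.

LEMMA 1. *For all stocks $n$ and $w$,*

$$0\leqslant\Phi(n+w)-\Phi(n)\leqslant g(w).\tag{4}$$

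*Moreover, $\beta Eg(W)=(1-\beta)\Phi(0)$.*

PROOF. Let $\pi_n(m)$ be the integrand in (3). The middle member of (4) is $\int\pi_n(1-\pi_w)\,dm$, while $g(w)=\int(1-\pi_w)\,dm$. This gives (4). The last assertion follows from $\Phi(0)=\beta E\Phi(W)$, which is (2) with $n=0$. □

THEOREM 1. *For every stock $n$ and $0\leqslant L\leqslant\infty$,*

$$\Phi(n)\leqslant\Phi_L(n)\leqslant\Phi(n)+(1-\beta^L)\Phi(0).\tag{5}$$

*In particular, $\Phi_L(n)\leqslant(2-\beta^L)\Phi(n)$.*

PROOF. The first inequality holds because notice can be ignored, and the final assertion follows from (5) because $\Phi(0)\leqslant\Phi(n)$.

For the upper bound, take $L$ finite and fix a policy, with actions $u_t$. We credit the manager with each batch after the $L$th as soon as it is announced. That is, we consider the enlarged stock

$$N_t=n_t+\sum_{s=\max(t,L)+1}^{t+L}W_s.$$

Then $N_0=n$, the action $u_t$ is available in $N_t$, and (1) gives

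$$N_{t+1}=N_t^{u_t}+W_{t+L+1}+W_{t+1}1_{\{t<L\}}.$$

Let $\mathscr F_t$ be the manager's information at time $t$, including $u_t$. It determines $N_t$, and also $W_{t+1}$ if $t<L$. The batch $W_{t+L+1}$ is independent of $\mathscr F_t$ and of $u_t'$. We use (4) to remove the last term of $N_{t+1}$ and then apply (2), obtaining

$$R(u_t)+\beta E[\Phi(N_{t+1})\mid\mathscr F_t]\leqslant\Phi(N_t)+\beta g(W_{t+1})1_{\{t<L\}}.\tag{6}$$

If $L=\infty$, then (6) holds with $N_t=n_t$. Indeed, (4) removes $W_{t+1}$ as before, and $R(u)+\beta E\Phi(n^u)\leqslant\Phi(n)$ by (2) and the monotonicity of $\Phi$.

Multiply (6) by $\beta^t$, take expectations and sum. Since $\Phi$ is bounded,

$$E\sum_{t\geqslant0}\beta^tR(u_t)\leqslant\Phi(n)+\beta Eg(W)\sum_{0\leqslant t<L}\beta^t=\Phi(n)+(1-\beta^L)\Phi(0).\qquad\square$$

Since $(1-\beta^L)\Phi(0)\leqslant L\max_x|R(x)|$, notice of $L$ periods is never worth more than $L$ periods' maximal reward, however close $\beta$ may be to 1.

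THEOREM 2. *For every $\beta\in(0,1)$, $0\leqslant L\leqslant\infty$ and $\varepsilon>0$ there is a bandit with two project states, one of negative reward, and a stock $n$ such that*

$$\Phi(n)=\Phi(0)>0,\qquad\Phi_L(n)\geqslant(2-\beta^L-\varepsilon)\Phi(0).$$

PROOF. Let state $x$ be absorbing, with reward $1-\beta$. In each period one project in state $x$ arrives with probability $q\in(0,1)$, and otherwise nothing arrives. Let $T$ be the time of the first arrival, and put $m=E\beta^T$, so that $0<m<\beta$. Let state $y$ have reward $m-\beta$ and lead to $x$.

A stock containing $x$ has value 1. Hence $\Phi(0)=m$, and (2) gives

$$\Phi(e(y))=\max\{m,\ \beta q+\beta(1-q)\Phi(e(y))\},$$

whose unique solution is $\Phi(e(y))=m$.

With finite notice $L$, a manager holding $y$ can wait for the first arrival if $T\leqslant L$, and operate $y$ at once otherwise. This earns

$$E(\beta^T;T\leqslant L)+mP(T>L)=m\,[1+(1-q)^L(1-\beta^L)].$$

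It suffices to take $q$ small. The case $L=\infty$ follows because $\Phi_\infty\geqslant\Phi_L$ for every finite $L$. □

We have not determined the best constant when rewards are required to be nonnegative.

**4. Polynomials from generating functions.** We turn to the form of the optimal policy, and first prepare three algebraic lemmas. Fix polynomials $P,P_a,P_b$ with integer coefficients in $\nu=(\nu_0,\dots,\nu_k)$, where $k\geqslant1$. The variables range over the nonnegative integers, and $|\nu|$ denotes their sum.

Let $\mathscr R$ be the ring of complex polynomials in $z$ modulo $z^d$, where $d\geqslant2$ is chosen in the next lemma. An element of $\mathscr R$ is invertible if its constant term is not zero. We call it *rational* if its coefficients have rational real and imaginary parts.

LEMMA 2. *For a suitable $d$ there are rational elements $t_0,\dots,t_k,t_a,t_b$ of $\mathscr R$, and a real-linear functional $\Lambda:\mathscr R\to\mathbb R$ taking rational values on rational elements, such that for all $\nu$*

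$$\Lambda(t^\nu)=P(\nu),\qquad\Lambda(t^\nu t_a)=P_a(\nu),\qquad\Lambda(t^\nu t_b)=P_b(\nu),\tag{7}$$

*where $t^\nu=\prod_{j=0}^kt_j^{\nu_j}$.*

PROOF. Introduce two more variables and put $Q=P+\nu_{k+1}P_a+\nu_{k+2}P_b$. Let the integer $D\geqslant2$ exceed the degree of $Q$. We can write

$$Q=\sum_{|l|<D}c_l\prod_{j=0}^{k+2}\binom{\nu_j}{l_j},$$

where $l=(l_0,\dots,l_{k+2})$ and the $c_l$ are rational.

We use a Kronecker substitution. Put $m_j=D^{k+3}+D^j$ for $0\leqslant j\leqslant k+2$, and $d=D^{k+4}$. If $|l|\geqslant D$, then $m\cdot l\geqslant d$. If $|l|<D$, then $m\cdot l$ has the digits $l_0,\dots,l_{k+2},|l|$ in base $D$, so these exponents are distinct and less than $d$. Thus, for $|l|<D$, the coefficient of $z^{m\cdot l}$ in $\prod_j(1+z^{m_j})^{\nu_j}$ is $\prod_j\binom{\nu_j}{l_j}$.

Define $\Lambda$ by multiplying the real part of the coefficient of $z^{m\cdot l}$ by $c_l$ and summing over $|l|<D$. Then

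$$\Lambda\Big(\prod_{j=0}^{k+2}(1+z^{m_j})^{\nu_j}\Big)=Q.$$

Relations (7) follow with $t_j=1+z^{m_j}$ for $j\leqslant k$, $t_a=z^{m_{k+1}}$ and $t_b=z^{m_{k+2}}$. □

Away from the real axis, the positivity of the coefficients of a generating function does not restrict its local behaviour, except in scale.

LEMMA 3. *Let $\gamma=\gamma_0+\gamma_1z+\cdots$ be a rational element with $\gamma_0$ not real and $\gamma_1\neq0$. For any finite set of rational elements $\tau$ there are a rational $\rho>0$ and probability generating functions $f_\tau$ such that*

$$f_\tau(\gamma)=\rho\tau.\tag{8}$$

*Each $f_\tau$ is a polynomial with rational coefficients and no constant term, and $f_\tau$ is an affine function of $\tau$.*

PROOF. The quadratic $\chi(s)=(s-\gamma_0)(s-\bar\gamma_0)$ has rational coefficients, and $\chi(\gamma)$ is $z$ times an invertible element. A rational polynomial therefore vanishes at $\gamma$ exactly when it is divisible by $\chi^d$. By a count of dimensions, evaluation at $\gamma$ is a linear bijection from the rational polynomials of degree less than $2d$ to the rational elements of $\mathscr R$. Since $\gamma(\gamma-1)$ is invertible, there is such a polynomial $g_\tau$, depending linearly on $\tau$, with $\gamma(\gamma-1)g_\tau(\gamma)=\tau$.

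A polynomial which is positive on $[0,\infty)$ has all its coefficients strictly positive after multiplication by a sufficiently high power of $1+s$. This is a case of Pólya's theorem (Hardy, Littlewood and Pólya (1952), Theorem 56). So, for some $J$, a constant multiple $f_*$ of $s(1+s)^J\chi(s)^d$ is a probability generating function with positive coefficients in degrees $1,\dots,J+2d+1$. It vanishes at $\gamma$. For small rational $\rho>0$ the polynomials

$$f_\tau(s)=f_*(s)+\rho s(s-1)g_\tau(s)$$

have all the required properties. □

Let $\mathbf 1$ denote a column vector of ones.

LEMMA 4. *There is a rational substochastic matrix $C$, of order $4d$, such that every real polynomial $f$ with $f(C)\mathbf 1=0$ is divisible by $(s^2+\frac14)^d$.*

PROOF. Consider a chain with $d$ stages, each a cycle of four states. On completing a cycle the chain repeats it with probability $1/16$. Otherwise it passes to the next stage, or is killed if the stage was the last. Let $C$ be its transition matrix. The lifetime from the first state has generating function $[15s^4/(16-s^4)]^d$. Hence the first component of $\sum_ts^tC^t\mathbf 1$ is

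$$\frac1{1-s}\left\{1-\Big(\frac{15s^4}{16-s^4}\Big)^d\right\},$$

which has poles of order $d$ at $\pm2i$. If $f(C)\mathbf 1=0$ and $f$ has degree $r$, then the product of this function with $s^rf(1/s)$ is a polynomial. So $f$ has zeros of order at least $d$ at $\pm i/2$. □

Let $\mathscr A$ be the commutative algebra of real polynomials in $C$. It contains the inverse of each of its nonsingular members. By Lemma 4, the formula

$$\psi(f(C))=f(\tfrac i2+z)$$

defines a homomorphism $\psi:\mathscr A\to\mathscr R$, and $\psi(Y)$ depends only on the vector $Y\mathbf 1$.

**5. A bandit with a clock.** Fix rational numbers $\beta,q\in(0,1)$ and a finite notice $L\geqslant1$, and put $p=1-q$. Choose an integer $A$ and a rational $\sigma>0$ such that

$$\beta(A-7)\geqslant3,\qquad\sigma K<1,\qquad\text{where }K=A/(1-\beta).\tag{9}$$

Define

$$\alpha_1=q\beta\sigma,\qquad\alpha_2=p^2\beta^2\sigma,\qquad\alpha_3=pq\beta^2\sigma,\qquad\gamma=\frac{\alpha_3}{2-\alpha_1-\alpha_2(i+2z)}.\tag{10}$$

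Then $\alpha_1+\alpha_2+\alpha_3<1$, and $\gamma$ satisfies the conditions of Lemma 3. We apply that lemma to the elements $\pm t_j$ $(0\leqslant j\leqslant k)$, $1\pm t_a$, $1\pm t_b$ and $1$.

A *job of type $\tau$* is a project which yields reward 2 at each operation, and which reaches a spent state $o$ after a number of operations with generating function $f_\tau$. It needs only finitely many states, recording its type and the number of operations so far. We denote by $x_j^\pm$, $a^\pm$ and $b^\pm$ the initial states of jobs of types $\pm t_j$, $1\pm t_a$ and $1\pm t_b$ respectively.

The remaining states are listed below, where $c$ and $c'$ range over the $4d$ states of the matrix $C$.

| State | Reward | Next state |
|---|---|---|
| $\star$ | $A$ | $\star$ |
| new | $A$ | $o$ with probability $\sigma/2$; each $x_j^\pm$ $(1\leqslant j\leqslant k)$ with probability $\sigma/(4k)$; otherwise $\star$ |
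| $o$ | $1$ | $o$ |
| $a$ | $3$ | $a^+$ or $a^-$, with equal probabilities |
| $b$ | $3$ | $b^+$ or $b^-$, with equal probabilities |
| $y^\pm$ | $0$ | $y_1^\pm$ |
| $y_l^\pm$ $(1\leqslant l<L)$ | $A-2$ | $y_{l+1}^\pm$ with probability $\sigma$; otherwise $\star$ |
| $y_L^\pm$ | $A-2\pm\kappa$ | $c$ with probability $\sigma(\mu_c\pm\delta_c)$; otherwise $\star$ |
| $c$ | $0$ | $\hat c$ |
| $\hat c$ | $A$ | $c'$ with probability $\sigma C(c,c')$; otherwise $\star$ |

Here $\mu$ is the row vector with all entries $1/(8d)$. The row vector $\delta$ and the number $\kappa$ will be chosen in Section 6, subject to

$$|\delta_c|\leqslant1/(8d),\qquad|\kappa|\leqslant1.\tag{11}$$

In each period one project arrives, in the state "new", with probability $q$. Otherwise nothing arrives.

It is convenient to minimise the discounted sum of the *losses* $A-R(u_t)$. This sum lies in $[0,K]$, and no further loss need be incurred once a project has reached $\star$.

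A project in a state $c$ is called a *clock*. The states "new", $\hat c$ and $y_l^\pm$ are called *urgent*, and the states $y_l^\pm$, $c$ and $\hat c$ are called *started*. A stock is *regular* if

- it contains $o$ and does not contain $\star$;
- it contains exactly one started project, or else contains none and contains both $y^+$ and $y^-$;
- it contains at most one project of reward $A$.

LEMMA 5. *In a regular stock, whatever the window, every optimal action obeys the following rule.*

(i) *If an urgent project is present, operate the urgent project of greatest reward.*

(ii) *Otherwise, if an arrival is announced for the next period, operate a project of greatest reward.*

(iii) *Otherwise, operate the clock if there is one, and $y^+$ or $y^-$ if there is not.*

*Under this rule the stock remains regular until $\star$ appears.*

PROOF. Put $\varepsilon=\sigma K<1$. Operation of an urgent project produces $\star$ with probability at least $1-\sigma$, so the minimal expected loss after it is at most $\varepsilon$.

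The immediate loss is 0 for "new" and $\hat c$, and lies in $[1,3]$ for $y_l^\pm$. For every other available action it is at least $A-3>4$. This proves (i).

In case (ii) a new project will be present in the next period. The expected loss from an action $u$, followed by optimal play, thus lies between $A-R(u)$ and $A-R(u)+\varepsilon$. The available rewards are integers, and (ii) follows.

In case (iii), operation of the clock gives an expected loss of at most $A+\beta\varepsilon$. Operation of $y^\pm$ gives one between $A+\beta$ and $A+\beta(3+\varepsilon)$. Any other action leaves no urgent project in the next period, and so gives at least $(1+\beta)(A-3)$. By (9) this is at least $A+4\beta$, which proves (iii).

Under the rule a project of reward $A$ is operated at once, and $\hat c$ is entered only for a period with no arrival. A second project is never started. Regularity is therefore preserved. □

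The notice thus divides the periods between two uses. The clock advances when no arrival is announced for the next period, and the jobs advance when one is.

**6. The loss function.** Suppose that one of $y^\pm$ has been operated, and that at most one project of reward 3 (that is, $a$ or $b$) is present. Let $\iota\in\{0,1\}$ be the number of such projects.

Following Whittle (1981, Section 4), we suppose that the number of operations needed to bring each job to $o$ is drawn in advance and concealed. We do the same for $a$ and $b$. The sum of the outstanding numbers is the *work-load* $\omega$. In a period governed by rule (ii), $\omega$ falls to $(\omega-1)^+$, $\iota$ becomes zero, and the reward is

$$r=\begin{cases}3,&\iota=1,\\2,&\iota=0,\ \omega>0,\\1,&\omega=0.\end{cases}$$

The only effective freedom which Lemma 5 now leaves is the choice among jobs, and this does not affect $\omega$ or $\iota$. All policies which obey the rule therefore incur the same sequence of losses. Since an optimal policy obeys it, they are all optimal.

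A new project which does not become $\star$ adds a random amount $\xi$ to the work-load. Its generating function is

$$B(s)=\frac12+\frac1{4k}\sum_{j=1}^k[f_{t_j}(s)+f_{-t_j}(s)],$$

so that $B(\gamma)=\frac12$, by (8).

Consider the moment just before a period's arrival, if any, joins the stock. Suppose that a clock is present, that no project is urgent, and that nothing is specified about this or later arrivals. Let $V_\iota(\omega)$ be the expected discounted loss from then on, regarded as a column vector indexed by the state of the clock.

We give matrices the norm $\|\cdot\|$ of the maximal absolute row sum.

LEMMA 6. *There is a matrix $G\in\mathscr A$, with $\|G\|\leqslant1$ and $\psi(G)=\gamma$, such that*

$$V_\iota(\omega)=h_\iota+G^\omega v.\tag{12}$$

*Here $h_0$ and $h_1$ are rational vectors, and $v=Z\mathbf 1$, where $Z\in\mathscr A$ and $\psi(Z)$ is rational and invertible. None of these quantities depends on $\delta$ or $\kappa$.*

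PROOF. There are three cases. With probability $q$ a project arrives in the current period and is operated. With probability $p^2$ there is no arrival in this period or the next, and the clock is operated twice. With probability $pq$ there is an arrival in the next period only, so that rule (ii) is applied and the new project is then operated. Hence

$$V_\iota(\omega)=p(A-qr)\mathbf 1+\alpha_1EV_\iota(\omega+\xi)+\alpha_2CV_\iota(\omega)+\alpha_3EV_0((\omega-1)^++\xi).\tag{13}$$

Since $\alpha_1+\alpha_2+\alpha_3<1$, this system has a unique bounded solution.

Let $\mathscr K$ be the compact convex set of those $G\in\mathscr A$ with $\|G\|\leqslant1$ and $\psi(G)=\gamma$. If $Y\in\mathscr A$, $\|Y\|\leqslant1$ and $\psi(Y)=\frac12$, then the matrix

$$\alpha_3(I-\alpha_1Y-\alpha_2C)^{-1}Y$$

belongs to $\mathscr K$. Indeed, its norm is at most $\alpha_3/(1-\alpha_1-\alpha_2)<1$, and its image under $\psi$ is $\gamma$, by (10). The choice $Y=I/2$ shows that $\mathscr K$ is not empty, and the choice $Y=B(G)$ defines a continuous map of $\mathscr K$ into itself. By Brouwer's theorem there is a $G\in\mathscr K$ with

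$$G=\alpha_1B(G)G+\alpha_2CG+\alpha_3B(G).\tag{14}$$

Define $h_0$, $h_1$ and $Z$ by

$$\begin{aligned}h_0&=p(A-2q)\mathbf 1+(\alpha_1+\alpha_3)h_0+\alpha_2Ch_0,\\h_1&=p(A-3q)\mathbf 1+\alpha_1h_1+\alpha_2Ch_1+\alpha_3h_0,\\Z&=pq\,[I-(\alpha_1+\alpha_3)B(G)-\alpha_2C]^{-1}.\end{aligned}$$

Expression (12) is bounded. It satisfies (13) for $\omega\geqslant1$ by (14), and for $\omega=0$ by the definition of $Z$. It is therefore the solution. The vectors $h_\iota$ are plainly rational, and

$$\psi(Z)=\frac{2pq}{2-\alpha_1-\alpha_3-\alpha_2(i+2z)}.\qquad\square$$

Equation (14) is a matrix form of Whittle's equation for the root $\zeta$ which discounts a unit of work-load. Such matrix equations are familiar in the theory of queues in a Markov environment (see Neuts (1989)).

Let $F_x$ be the generating function of the work-load contributed by a project in state $x$. Contributions of distinct projects are independent, so for a stock $n$ we have the product formula

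$$\Gamma(n):=E(G^\omega\mid n)=\prod_xF_x(G)^{n(x)}.\tag{15}$$

Because $f_\tau$ is affine in $\tau$,

$$F_a(s)=F_b(s)=sf_1(s),\qquad\psi(F_a(G))=\psi(F_b(G))=\gamma\rho.\tag{16}$$

We can now complete the construction. By Lemma 4, the map

$$f(C)\mathbf 1\ \mapsto\ -\Lambda\big(\gamma^{-1}\psi(Z)^{-1}\psi(f(C))\big),$$

for rational polynomials $f$, is a well-defined linear functional on a subspace of $\mathbb Q^{4d}$. Represent it by a rational row vector, and let $\delta$ be $\eta$ times that vector, where $\eta>0$ is rational. The representation extends by linearity to real polynomials. Since $v=Z\mathbf 1$, we obtain

$$\delta Yv=-\eta\Lambda(\gamma^{-1}\psi(Y)),\qquad Y\in\mathscr A.\tag{17}$$

Put $\kappa=\beta\sigma\delta h_1$, and take $\eta$ so small that (11) holds. All rewards and transition probabilities are now nonnegative rationals.

LEMMA 7. *Let $n$ consist of $y^+$, $y^-$, exactly one of $a$ and $b$, at least one spent project, and any number of jobs. Suppose that no arrival is announced for the next period. Then the expected loss from operating $y^\pm$ and continuing optimally is*

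$$\ell(\Gamma(n))\mp\lambda\,\Lambda(\gamma^{-1}\psi(\Gamma(n))),\tag{18}$$

*where the affine function $\ell$ and the number $\lambda>0$ depend only on the window.*

PROOF. Take the current time as 0, and let $T$ be the $L$th subsequent period in which there is no arrival. Unless $\star$ has appeared, the state $y_L^\pm$ is operated at time $T$. The losses before $T$ depend neither on the sign nor on $n$.

Each of the operations at times $1,\dots,T-1$ avoids $\star$ with probability $\sigma$. Of these, $T-L$ are on new projects. If $\star$ is avoided, they add independent copies of $\xi$ to the work-load. Since $T$ is a stopping time for the arrivals and $T\geqslant L$, the arrivals after $T$ are independent of $T$ and of the initial window. By (12) and (15), the expected discounted loss from time $T$ onwards is therefore

$$E\Big[\beta^T\sigma^{T-1}\big\{2\mp\kappa+\beta\sigma(\mu\pm\delta)\big(h_1+\Gamma(n)B(G)^{T-L}v\big)\big\}\Big],$$

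the expectation being conditional on the window.

The part which does not involve the sign is affine in $\Gamma(n)$. In the remainder, $\kappa$ cancels $\beta\sigma\delta h_1$. Applying (17) and $\psi(B(G))=\frac12$, we obtain (18) with $\lambda=\beta\eta E[(\beta\sigma)^T2^{L-T}]$. □

**7. Noncomputability of the optimal policy.** By a *rational bandit with Bernoulli stream of rate $q$* we mean one in which $X$ is finite, rewards and transition probabilities are nonnegative rationals, and $W$ is a single project in a fixed state with probability $q$ and is otherwise empty.

THEOREM 3. *Let $\beta,q\in(0,1)$ be rational, let $1\leqslant L<\infty$, and let $P(\nu_0,\dots,\nu_k)$ be any polynomial with integer coefficients. There is a rational bandit with Bernoulli stream of rate $q$, having states $y^+,y^-,x_0^+,\dots,x_k^+$ and a stock $n^0$, with the following property under notice $L$. If the stock is $n^0+\sum_j\nu_je(x_j^+)$ and no arrival is announced for the next period, then the set of optimal actions is $\{y^+\}$, $\{y^-\}$ or $\{y^+,y^-\}$ according as $P(\nu)$ is positive, negative or zero.*

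PROOF. Make the construction with $P_a=P_b=0$, and let $n^0$ consist of $y^+$, $y^-$, $b$ and $o$. By Lemma 5 only $y^+$ and $y^-$ can be optimal. By (8), (15) and (16), $\gamma^{-1}\psi(\Gamma(n))=\rho^{|\nu|+1}t^\nu$. The assertion follows from (7) and (18). □

The sign of a polynomial at a given point is of course computable. An earlier decision, however, must allow for every stock which the stream may go on to produce.

THEOREM 4. *For all rational $\beta,q\in(0,1)$ and $1\leqslant L<\infty$ there is a rational bandit with Bernoulli stream of rate $q$ which has no computable optimal policy under notice $L$.*

PROOF. There are disjoint recursively enumerable sets $S_a,S_b$ of nonnegative integers such that no recursive set contains $S_a$ and is disjoint from $S_b$ (see Rogers (1967)). Every recursively enumerable set is Diophantine, by the theorem of Davis, Putnam, Robinson and Matiyasevich (see Matiyasevich (1993)). So there is an integer polynomial $D_a(\nu_0,\dots,\nu_k)$ such that $\nu_0\in S_a$ exactly when $D_a(\nu)=0$ for some nonnegative integers $\nu_1,\dots,\nu_k$. Let $D_b$ be a corresponding polynomial for $S_b$, in the same variables. The two have no common zero in nonnegative integers.

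Make the construction with

$$P=D_aD_b,\qquad P_a=D_b,\qquad P_b=D_a,$$

and put

$$\Delta(\nu)=\max(|P|,|P_a|)-\max(|P|,|P_b|).$$

As the polynomials take integer values, $\Delta$ is positive where $D_a=0$, negative where $D_b=0$, and zero elsewhere.

Let the initial stock consist of $a$, $b$, $y^+$, $y^-$, $o$ and $\nu_0$ copies of $x_0^+$. Let arrivals be announced for each of the next $L$ periods. By Lemma 5, only $a$ and $b$ can be optimal. We compare them, using the same arrivals and the same transitions of new projects in both cases.

Let $T$ be the first period after 0 with no arrival. New projects are operated at times $1,\dots,T-1$. If one of them becomes $\star$, the two cases have the same loss. Suppose that none does, and for $1\leqslant j\leqslant k$ let $\nu_j$ be the number which become $x_j^+$ or $x_j^-$.

If there is an arrival at time $T+1$, then whichever of $a$ and $b$ remains is operated at time $T$. The losses so far agree, and the resulting stock and window have the same joint distribution in the two cases. This event therefore contributes nothing to the comparison.

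If there is no arrival at time $T+1$, then Lemma 7 applies at time $T$. Suppose that $a$ was operated first and became $a^\pm$. If $\Gamma_0$ denotes the factor of (15) due to the jobs $x_j^\pm$, then

$$\Gamma(n_T)=\Gamma_0\,f_{1\pm t_a}(G)\,Gf_1(G).$$

Its average over the two equally likely signs is $\Gamma_0Gf_1(G)^2$. Also, apart from an overall sign, $\gamma^{-1}\psi(\Gamma(n_T))$ equals $\rho^{|\nu|+2}t^\nu(1\pm t_a)$. The manager chooses the better of $y^+$ and $y^-$, so by (7) and (18) the minimal expected loss at time $T$ is

$$\ell(\Gamma(n_T))-\lambda\rho^{|\nu|+2}\,|P(\nu)\pm P_a(\nu)|.$$

Averaged over the sign, this is

$$\ell(\Gamma_0Gf_1(G)^2)-\lambda\rho^{|\nu|+2}\max(|P(\nu)|,|P_a(\nu)|).$$

If $b$ was operated first, the same expression holds with $P_b$ in place of $P_a$.

Let $H$ be the event that $\star$ has not appeared by time $T$ and that there is no arrival at time $T+1$. The expected reward from beginning with $a$ exceeds that from beginning with $b$ by

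$$E\big[\beta^T\lambda\rho^{|\nu|+2}\Delta(\nu);\,H\big].\tag{19}$$

The integrand is bounded, being a difference of conditional expected losses. Every value of $(\nu_1,\dots,\nu_k)$ occurs on $H$ with positive probability, because the initial run of arrivals can be arbitrarily long and any of its members can become $o$.

It follows that (19) is strictly positive if $\nu_0\in S_a$, and strictly negative if $\nu_0\in S_b$. Given a computable optimal policy, the set of $\nu_0$ for which it begins with $a$ would thus be recursive, would contain $S_a$, and would be disjoint from $S_b$. No such set exists. □

For the bandit of Theorem 4, as for any other, a manager who discards the announcements and follows the index policy loses at most $(1-\beta^L)\Phi(0)$. The theorem shows that no algorithm recovers the whole of the loss from every stock.
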